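# Sharp power laws for the listing item task with correlated beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a listing item task, a worker names all the answers to a question that has no candidate options. We determine, up to constant factors, the budget needed to reward this task truthfully when beliefs are arbitrarily correlated and the reward depends on the numbers of correct, listed and gold answers.

Fix $0<a<b<1$. We require that adding an item to any list raise the expected reward if its confidence exceeds $b$, and lower it if its confidence is below $a$. We prove that the premium of a perfect $n$-item answer over an empty one must then grow at least as $n^\gamma$ and at most as $n^\Gamma$, where
$$b^{1/\gamma}+(1-a)^{1/\gamma}=1,\qquad a^{1/\Gamma}+(1-b)^{1/\Gamma}=1 .$$
Explicit mechanisms attain every exponent in $[\gamma,\Gamma]$. The bonus paid by a mechanism of slowest growth is asymptotically unique up to scale if and only if $\ln b/\ln(1-a)$ is irrational.

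We also treat the original coarse belief criterion, supplemented by protection against guessing, for workers who may be unable to name some correct answers. There the sharp exponent is $\ln b/\ln a$. Finally, if each item is independent of all items outside a group of at most $\ell$, both budget laws hold for lists of unlimited length, with $\ell$ in place of the length.

**Keywords:** Crowdsourcing; Incentive mechanism; Listing item task; Correlated beliefs

## 1. Introduction

Many crowdsourcing requests ask for a list, such as the directors of a film or the tributaries of a river. The requester can offer no options, and the number of correct answers is unknown. Wang and Dang [1] called this the *listing item task*. A good incentive mechanism for it has two jobs: 1) it should make workers list the items they have good reason to believe, and 2) it should make guessing unprofitable. It must do both within a budget.

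Suppose that a worker lists $n$ items, that $c$ of them are correct, and that there are $k$ gold answers. With budget $\alpha$, the mechanism of [1] pays
$$\alpha\,\frac{\lambda c/n+(1-\lambda)c}{\lambda+(1-\lambda)k}. \tag{1}$$
It is incentive-compatible when every confidence is either zero or above $\lambda$ and $k$ is treated as a constant. Wang and Dang left open which incentive-compatible mechanism is optimal.

Two difficulties stand in the way of a useful answer.

1) **Beliefs about a list are correlated.** Suppose that a worker is sure of one director of a film. With probability $1/2$ there is no other. Otherwise the film is an anthology with ten directors, and she can name one more. For $\lambda=0.3$, rule (1) pays her about $0.568\alpha$ in expectation if she withholds the second name and $0.541\alpha$ if she lists it.

2) **Guesses are sometimes right.** Under (1), any guess with a positive chance of success beats an empty answer.

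An additive reward, with a fixed gain per correct item and a fixed loss per wrong item, overcomes both difficulties. However, its budget grows linearly with the length of the list. Rewards based on precision and recall have a bounded budget, but they lose the incentives. In this paper, we determine how far one can move from the first kind of reward toward the second.

The main contributions are as follows. All constants depend only on the confidence levels $0<a<b<1$.

- We find all growth exponents of mechanisms that give the right incentive for each item under arbitrary beliefs (Theorem 1). Bounded and exponential growth are both impossible.
- We give an explicit mechanism whose budget is optimal in this class up to a constant factor (Theorem 2). We determine exactly when its bonus is asymptotically unique (Theorem 3).
- We find the sharp budget exponent for the incentive compatibility criterion of [1], when beliefs may be correlated, some correct answers may be unknown to the worker, and guessing must not pay (Theorem 4).
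- We show that, for both criteria, the budget is governed by the number of mutually dependent items rather than by the length of the list (Theorem 5).

Section 2 introduces the model and the criteria. Section 3 states the main results and the algorithm, and Section 4 proves that the algorithm is incentive-compatible and optimal. Sections 5 and 6 treat coarse beliefs and limited dependence. Section 7 discusses related work, and Section 8 concludes. The appendix contains the remaining proofs.

## 2. Background

### 2.1. Beliefs and rewards

There are infinitely many items. A *belief* is a finitely supported distribution of a pair $(T,M)$. Here $T$ is the finite set of correct items among those the worker can name, and $M\ge0$ is the number of further correct answers that she cannot name. We write $Y_i=\mathbf 1\{i\in T\}$ and call $p_i=\mathbb E Y_i$ the *confidence* of item $i$. No independence is assumed.

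The worker submits a finite set $S$, called her list, and maximizes her expected reward. We put
$$c=|S\cap T|,\qquad n=|S|,\qquad k=|T|+M,\qquad w=n-c .$$
The first three numbers are $N_c$, $N_w$ and $N_g$ in [1].

A *mechanism of size* $h\in\{1,2,\dots,\infty\}$ is a real function $f(c,n,k)$ on the integer triples with $0\le c\le\min(n,k)$ and $n,k\le h$. Only lists with $n\le h$ and beliefs with $k\le h$ are then considered. We write
$$g(c,n,k)=f(c,n,k)-f(0,0,k),\qquad D(n)=g(n,n,n).$$
The positive part of $g$ is the *bonus* over an empty list, and $D(n)$ is the *premium* of a perfect answer.

It suffices to study one question. Suppose that, as in [1], there are $N$ questions, $G$ of them are chosen at random as gold standard questions, and the counts are pooled over these, with totals at most $h$. Conditioning on the gold questions and treating question–item pairs as items gives our model, so our mechanisms apply. Conversely, beliefs and lists that are empty on all questions but one reproduce our model, so our lower bounds apply.

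### 2.2. Criteria

Fix $0<a<b<1$. The requester wants every item with confidence above $b$ and no item with confidence below $a$. Either decision is acceptable in between.

**Definition 1 (Item-wise incentive compatibility).** For every belief, every list $S$ with $|S|<h$ and every $i\notin S$, adding $i$ to $S$ strictly raises the expected reward if $p_i>b$ and strictly lowers it if $p_i<a$.

Thus the worker can decide on each item separately. This is a version of componentwise order-sensitivity [5,6] with a tolerance. It implies the next two criteria. The first is the criterion of [1] with $\lambda=b$.

**Definition 2 (Coarse incentive compatibility).** Whenever at most $h$ items have positive confidence and all these confidences exceed $b$, the list $\{i:p_i>0\}$ is the unique maximizer of the expected reward.

**Definition 3 (Spam-proofness).** Whenever all confidences are below $a$, the empty list maximizes the expected reward.

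The no free lunch criterion of [1] pays zero when $c=0$. If this includes the empty list, no nonzero, nonnegative mechanism can also be spam-proof, because a guess has nothing to lose. Shah and Zhou [3] made the same observation for questions with a skip option. We therefore measure how close a mechanism comes to that criterion.

**Definition 4 (Margin).** The margin of $f$ is
$$\sigma(f)=\inf_{k\ge1,\;n\ge0}\,[\,f(k,k,k)-f(0,n,k)\,].$$

This is the guaranteed advantage of a perfect answer over an answer with no correct item. For rewards in $[0,\alpha]$, the ratio $\alpha/\sigma(f)$ is the budget needed per unit of margin.

Below, $A\lesssim B$ means $A\le CB$ for a positive constant $C$ depending only on $a$ and $b$. The notation $A\asymp B$ means $A\lesssim B\lesssim A$.

## 3. Method description

### 3.1. Growth of the reward

Define $\gamma\in(0,1)$ and $\Gamma>1$ by
$$b^{1/\gamma}+(1-a)^{1/\gamma}=1,\qquad a^{1/\Gamma}+(1-b)^{1/\Gamma}=1. \tag{2}$$
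Each left-hand side increases from $0$ to $2$ with the exponent, and their values at exponent $1$ are $1\pm(b-a)$. Hence the roots exist, are unique, and lie in the stated ranges.

**Theorem 1.**

*(i) Every item-wise incentive-compatible mechanism has $D(n)>0$ for $n\ge1$, and*
$$(n/m)^{\gamma}\lesssim \frac{D(n)}{D(m)}\lesssim (n/m)^{\Gamma}\qquad(1\le m\le n\le h).$$

*(ii) For every $s\in[\gamma,\Gamma]$, there is an item-wise incentive-compatible mechanism of infinite size that does not depend on $k$ and has $D(n)=n^s$.*

Part (i) is proved in the appendix and part (ii) in Section 4.2. As $a\to b$, both exponents tend to $1$, the exponent of additive rewards.

### 3.2. Incentive mechanism for the listing item task

Let $x=b^{1/\gamma}$, so that $x^\gamma=b$ and $(1-x)^\gamma=1-a$. Define
$$F(c,n)=\begin{cases} x\left(\dfrac{c^\gamma}{b}-n^\gamma\right), & c\ge xn,\\[3mm] (1-x)\left(n^\gamma-\dfrac{(n-c)^\gamma}{1-a}\right), & c\le xn.\end{cases} \tag{3}$$
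The first expression is nonnegative and the second is nonpositive. Thus $x$ is the precision at which a list breaks even.

> **Algorithm 1.** Incentive mechanism for correlated beliefs.
>
> **Input:** the number $c$ of correct answers and the number $n$ of listed answers.
> **Output:** the reward $R$.
>
> 1. Fix the budget $\alpha$, the finite size $h$ and the levels $a<b$.
> 2. Compute $\gamma$ from (2) and $F$ from (3).
> 3. Return $R=\alpha\,\dfrac{F(c,n)-F(0,h)}{F(h,h)-F(0,h)}$.

The algorithm does not use $k$. The requester only has to check the listed items.

For example, let $a=0.3$, $b=0.7$, $h=100$ and $\alpha=10$. Then $x=1/2$ and $\gamma\approx0.515$. An empty list earns $5$, and a list of $20$ items with $15$ correct earns about $6.18$. The margin is about $0.47$. An additive reward meeting Definition 1 has margin at most $0.07$.

**Theorem 2.** *Let $h$ be finite. Algorithm 1 is item-wise incentive-compatible, takes values in $[0,\alpha]$, and has margin $\asymp\alpha h^{-\gamma}$. Conversely, every nonnegative item-wise incentive-compatible mechanism satisfies*
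$$f(0,0,k)\gtrsim h^\gamma\sigma(f)\quad\text{for all }k.$$
*In particular, $\sigma(f)\lesssim\alpha h^{-\gamma}$ if $f$ takes values in $[0,\alpha]$.*

So, for a given margin, Algorithm 1 minimizes both the budget and the payment for an empty list, up to constant factors.

The next theorem shows that the formula (3) itself is usually forced. Call a mechanism of infinite size *minimal* if it is item-wise incentive-compatible and $D(n)=O(n^\gamma)$.

**Theorem 3.**

*(i) Suppose that $\ln b/\ln(1-a)$ is irrational. For every minimal mechanism there is $\kappa>0$ such that, uniformly in $c$ and $k$ as $n\to\infty$,*
$$g(c,n,k)\le\kappa F(c,n)+o(n^\gamma),$$
*and $g(c,n,k)=\kappa F(c,n)+o(n^\gamma)$ on the triples with $(1-x)k\ge x(n-c)$.*

*(ii) If $\ln b/\ln(1-a)$ is rational, there is a minimal mechanism for which $D(n)/n^\gamma$ has no limit.*

The condition $(1-x)k\ge x(n-c)$ holds whenever $c\ge xn$. Hence, in case (i), the bonus of every minimal mechanism is a constant multiple of $\max(c^\gamma-bn^\gamma,0)$, up to $o(n^\gamma)$. In particular, the number of gold answers has no effect on its leading term.

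## 4. Proof for the incentive mechanism

### 4.1. Expected reward

We first replace the condition on all beliefs by inequalities between individual rewards.

**Lemma 1.** *A mechanism is item-wise incentive-compatible if and only if there are positive numbers $u_n,v_n$ $(0\le n<h)$ such that*
$$(y-b)\,u_n\le f(c+y,n+1,k)-f(c,n,k)\le (y-a)\,v_n \tag{4}$$
*for $y\in\{0,1\}$, whenever both triples are in the domain of $f$. Any such numbers satisfy $u_n\asymp v_n$.*

**Proof.** If (4) holds, the expected gain from adding item $i$ lies between $(p_i-b)u_n$ and $(p_i-a)v_n$. This gives Definition 1.

Conversely, fix a list $S$ of length $n$ and an item $i\notin S$. Consider any gain and any loss,
$$A=f(c+1,n+1,k)-f(c,n,k),\qquad B=f(c',n,k')-f(c',n+1,k').$$
Choose a set of $k$ items that contains $i$ and meets $S$ in $c$ items. Choose a set of $k'$ items that avoids $i$ and meets $S$ in $c'$ items. Let $T$ be the first set with probability $t$ and the second otherwise, and let $M=0$. All of this can be done within a fixed set of $2h$ items.

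Then $p_i=t$, and adding $i$ gains $tA-(1-t)B$ in expectation. The cases $t=1$ and $t=0$ give $A>0$ and $B>0$. Letting $t\downarrow b$ and $t\uparrow a$ gives
$$bA\ge(1-b)B,\qquad aA\le(1-a)B .$$
Put $u_n=\inf A/(1-b)$ and $v_n=\inf B/a$, with the infima taken over all gains and losses at length $n$. Then
$$(1-b)u_n\le A\le(1-a)v_n,\qquad av_n\le B\le bu_n .$$
These inequalities are (4). They also show that $u_n,v_n>0$ and $u_n\asymp v_n$. □

### 4.2. Proof for incentive compatibility

The mechanisms in Theorems 1–3 all come from one construction.

**Lemma 2.** *Let $z\in(0,1)$. Let $H$ be continuous on $[0,\infty)$ with $H(0)=0$, and suppose that $H'$ is continuous, positive and monotone on $(0,\infty)$. Put*
$$P(t)=zH(t/z),\qquad Q(t)=(1-z)H\big(t/(1-z)\big).$$
*Suppose that $H=b'P+(1-a')Q$ for some $a',b'\in[a,b]$. Then the mechanism*
$$f(c,n)=\begin{cases}P(c)-b'P(n),& c\ge zn,\\ (1-a')Q(n)-Q(n-c),& c\le zn\end{cases}$$
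*is item-wise incentive-compatible.*

**Proof.** We regard $c$ and $n$ as real variables. Since $P(zn)+Q((1-z)n)=H(n)$, the two expressions agree when $c=zn$. So $f$ is continuous.

Fix $y\in\{0,1\}$, and let $\partial f$ denote the derivative in the direction $(y,1)$. Define
$$L_1=(y-b')P'(n),\qquad L_2=(y-a')Q'(n),$$
$$L_0=yH'(n)-b'P'(n)=(1-a')Q'(n)-(1-y)H'(n).$$

- **The case $c>zn$.** Here $\partial f=yP'(c)-b'P'(n)$. The number $P'(c)$ lies between $P'(n)$ and $P'(zn)=H'(n)$. Hence $\partial f$ lies between $L_1$ and $L_0$.
- **The case $c<zn$.** Here $\partial f=(1-a')Q'(n)-(1-y)Q'(n-c)$. The number $Q'(n-c)$ lies between $Q'(n)$ and $H'(n)$. Hence $\partial f$ lies between $L_2$ and $L_0$.

Moreover,
$$L_0-L_1=y\,[H'(n)-H'(n/z)],\qquad L_2-L_0=(1-y)\,[H'(n)-H'(n/(1-z))].$$

If $H'$ is nonincreasing, it follows that $L_1\le\partial f\le L_2$. Integrate along the segment from $(c,n)$ to $(c+y,n+1)$, which meets the line $c=zn$ at most once. Since $a',b'\in[a,b]$, we obtain (4) with
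$$u_n=P(n+1)-P(n),\qquad v_n=Q(n+1)-Q(n).$$
If $H'$ is nondecreasing, then $L_2\le\partial f\le L_1$, and (4) holds with $P$ and $Q$ exchanged. □

**Proof of Theorem 1(ii).** For $s\in[\gamma,\Gamma]$, Eq. (2) gives
$$a^{1/s}+(1-b)^{1/s}\le1\le b^{1/s}+(1-a)^{1/s}.$$
Hence there is $z\in[a^{1/s},b^{1/s}]$ with $1-z\in[(1-b)^{1/s},(1-a)^{1/s}]$. Take $H(t)=t^s$, $b'=z^s$ and $a'=1-(1-z)^s$. Then $a',b'\in[a,b]$ and
$$b'P+(1-a')Q=zH+(1-z)H=H.$$
Lemma 2 gives a mechanism with $D(n)=(1-z^s)z^{1-s}n^s$, which we rescale. □

For $s=\gamma$ we have $z=x$, and the mechanism before rescaling is exactly $F$.

### 4.3. Proof for optimality

**Proof of Theorem 2.** We have shown that $F$, and hence Algorithm 1, is item-wise incentive-compatible. By (4), $F$ increases when a correct item is added and decreases when a wrong one is added. Therefore
$$F(0,h)\le F(c,n)\le F(h,h),$$
and the reward lies in $[0,\alpha]$. By the same monotonicity, the margin is
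$$\alpha\,\frac{F(1,1)}{F(h,h)-F(0,h)}=\alpha h^{-\gamma}\,\frac{F(1,1)}{F(1,1)-F(0,1)} .$$

Conversely, let $f\ge0$ be item-wise incentive-compatible. Summing (4) over $h$ wrong items, and separately over $h$ correct items, gives
$$f(0,0,k)\ge f(0,h,k)+a\sum_{n<h}v_n,\qquad D(h)\le(1-a)\sum_{n<h}v_n .$$
Theorem 1(i) now yields $f(0,0,k)\gtrsim D(h)\gtrsim h^\gamma D(1)\ge h^\gamma\sigma(f)$. □

The bound $\sigma\lesssim\alpha h^{-\gamma}$ also holds for randomized rewards and for rewards that depend on the sets $S$ and $T$ themselves. To see this, take expectations and average over the permutations of a fixed set of $2h$ items. The result depends only on $(c,n,k)$, stays in $[0,\alpha]$, and has no smaller margin. The proof of Lemma 1 shows that it satisfies (4).

## 5. Coarse beliefs

Definitions 2 and 3 constrain only the worker's best list, and only for special beliefs. Even these weaker criteria force a power law. Let
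$$\rho=\ln b/\ln a\in(0,1).$$

**Theorem 4.** *Let $h$ be finite. The mechanism*
$$f(c,n)=\alpha\left(b+\frac{c^\rho-bn^\rho}{h^\rho}\right) \tag{5}$$
*is coarse incentive-compatible and spam-proof, takes values in $[0,\alpha]$, and has margin $(1-b)\alpha h^{-\rho}$. Every mechanism with the first three properties satisfies*
$$\sigma(f)\le\frac{\alpha h^{-\rho}}{b(1-b)(1-a)^\rho}.$$

The bound uses beliefs with $M>0$, which the model of Section 2.1 allows.

**Proof.** (1) *The mechanism.* Let $K(c,n)=c^\rho-bn^\rho$ and $d_n=(n+1)^\rho-n^\rho$. Adding a wrong item changes $K$ by $-bd_n$. By concavity, adding a correct item changes it by at least $(1-b)d_n$. So adding an item to any list strictly helps if $p_i>b$ and strictly hurts if $p_i=0$. This gives Definition 2.

If all confidences are below $a$, Jensen's inequality gives $\mathbb E c^\rho\le(an)^\rho=bn^\rho$. This gives Definition 3. The range and the margin follow directly from (5).

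(2) *The bound.* We may assume $\sigma=\sigma(f)>0$. Take integers with $1\le m\le an$, $n\le h$ and $m\le k\le h$, and a list $S$ of $n$ items.

First, let $T$ be a uniformly random $m$-subset of $S$ with probability $1-\varepsilon$, and empty otherwise. Let $M=k-|T|$. All confidences are below $a$. Spam-proofness and $\varepsilon\to0$ give
$$g(m,n,k)\le0. \tag{6}$$

Next, fix $S'\subset S$ with $|S'|=m$. Let $(T,M)=(S,h-n)$ with probability $t>b$, and $(T,M)=(S',k-m)$ otherwise. By Definition 2, the list $S$ is better than $S'$. Writing $Z(j)=g(j,j,h)$, we get
$$tZ(n)+(1-t)g(m,n,k)\ge tZ(m)+(1-t)g(m,m,k).$$
Letting $t\downarrow b$ and using (6) gives
$$bZ(n)\ge bZ(m)+(1-b)\,g(m,m,k). \tag{7}$$

Define $n_0=1$ and $n_{j+1}=\lceil n_j/a\rceil$, and let $J$ be the largest index with $n_J\le h$. Definition 2 for a worker who is certain of one item gives $Z(1)>0$.

Suppose that $J\ge1$. Eq. (7) with $m=k=1$ gives $Z(n_1)\ge(1-b)\sigma/b$. With $k=h$ it gives $Z(n_{j+1})\ge Z(n_j)/b$ for $j<J$. Since $Z(n_J)\le\alpha$,
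$$\alpha\ge(1-b)\,b^{-J}\sigma .$$
This also holds for $J=0$, because $\sigma\le\alpha$.

Finally, $n_{j+1}\le n_j/a+1$ implies $h<n_{J+1}\le a^{-J-1}/(1-a)$. Raising this to the power $\rho$ gives $b^{-J-1}\ge((1-a)h)^\rho$, and the bound follows. □

Letting $h\to\infty$ shows that no bounded mechanism of infinite size with positive margin satisfies Definitions 2 and 3. This covers every bounded function of precision and recall with positive margin.

## 6. Limited dependence

The lower bounds above use beliefs in which many items stand or fall together. We now show that this is the only source of the cost.

Call a belief *$\ell$-dependent* if every item $i$ belongs to a set $I_i$ of at most $\ell$ items such that $Y_i$ is independent of the family $(Y_j)_{j\notin I_i}$. The requester need not know these sets, and $M$ is unrestricted. Independent items correspond to $\ell=1$.

**Theorem 5.** *Let $\ell\ge1$, and consider mechanisms of infinite size with values in $[0,\alpha]$.*

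*(i) If Definition 1 is required for all $\ell$-dependent beliefs, the supremum of the margin is $\asymp\alpha\ell^{-\gamma}$.*

*(ii) If Definitions 2 and 3 are required for all $\ell$-dependent beliefs, it is $\asymp\alpha\ell^{-\rho}$.*

**Proof.** (1) *The bounds.* A belief with at most $\ell$ items of positive confidence is $\ell$-dependent. The beliefs in the proofs of Lemma 1 and Theorem 4 have at most $2h$ such items. For $\ell\ge2$, restrict the mechanism to size $h=\lfloor\ell/2\rfloor$ and apply Theorem 2 or the proof of Theorem 4. For $\ell=1$, use $\sigma\le\alpha$.

(2) *A bounded reward with the right incentives.* Put
$$\theta=\frac{a+b}2,\qquad \varepsilon=\frac{b-a}4,\qquad L=\frac{\ell}{\ln(1+\varepsilon)},\qquad \Psi(c,n)=\int_0^{c-\theta n}e^{-|r|/L}\,dr .$$
Then $|\Psi|\le L$. Add item $i$ to a list $S$ of length $n$, and let $\Delta$ denote the resulting change. By the mean value theorem, $\Delta\Psi=(Y_i-\theta)e^{-|\xi|/L}$, where $\xi$ is within distance $\ell$ of
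$$\xi_0=\sum_{j\in S\setminus I_i}(Y_j-\theta).$$
The variable $\Omega=e^{-|\xi_0|/L}$ is independent of $Y_i$, and $|e^{-|\xi|/L}-\Omega|\le\varepsilon\Omega$. Hence
$$|\mathbb E\Delta\Psi-(p_i-\theta)\mathbb E\Omega|\le\varepsilon\,\mathbb E\Omega .$$

If $p_i\notin[a,b]$, then $|p_i-\theta|>2\varepsilon$. So $\mathbb E\Delta\Psi$ has the sign of $p_i-\theta$, and its absolute value exceeds $\varepsilon e^{-n/L}$. For $n<2\ell$, this is at least $\varepsilon(1+\varepsilon)^{-2}>\varepsilon/2$.

(3) *The mechanism.* Let $(s,K)=(\gamma,F)$ in case (i), and $(s,K)=(\rho,\,c^\rho-bn^\rho)$ in case (ii). In both cases $|K(c,n)|\le n^s$. For $F$, this follows from $x\le b$ and $1-x\le1-a$. Put
$$\chi(n)=\max\Big(0,\,1-\frac n{2\ell}\Big),\qquad \Phi=\chi(n)K+\frac2\varepsilon\,\ell^{s-1}\Psi .$$
Then
$$\Delta\Phi=\chi(n+1)\Delta K+[\chi(n+1)-\chi(n)]K(c,n)+\frac2\varepsilon\,\ell^{s-1}\Delta\Psi .$$

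The middle term vanishes for $n\ge2\ell$. Otherwise its absolute value is at most $\ell^{s-1}$. By step (2), the expectation of the last term strictly dominates it when $p_i\notin[a,b]$.

The expectation of the first term is nonnegative if $p_i>b$. It is nonpositive if $p_i<a$ in case (i), and if $p_i=0$ in case (ii). Thus $\Phi$ satisfies Definition 1 in case (i) and Definition 2 in case (ii).

In case (ii), suppose that all confidences are below $a$. Then $\mathbb EK\le0$ by Theorem 4, and $\mathbb E\Psi\le0$ by adding the items one at a time. So $\Phi$ is spam-proof.

Finally, $|\Phi|\le B$ for some $B\asymp\ell^s$, so $f=\alpha(\Phi+B)/(2B)$ takes values in $[0,\alpha]$. Deterministic beliefs show that $\Phi(k,k)$ increases in $k$ and $\Phi(0,n)$ decreases in $n$. Hence
$$\sigma(f)=\frac{\alpha\,\Phi(1,1)}{2B}\ge\frac{\alpha K(1,1)}{4B}\gtrsim\alpha\ell^{-s}.\qquad\square$$

## 7. Related work

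The closest work is that of Wang and Dang [1], from which we take the task, the three counts and the question of optimality. They proved that (1) meets their two criteria, but gave no optimality result.

Shah et al. [2] introduced the coarse belief assumption and found the unique most frugal mechanism for approval voting. Shah and Zhou [3] proved the uniqueness of multiplicative rewards for questions with a skip option, and Frongillo and Kash [4] rederived this geometrically. In [2,3], each question has one correct option and beliefs are independent across questions. Theorem 1 shows that exponential growth is incompatible with item-wise incentives under arbitrary correlation, for every tolerance $0<a<b<1$.

Componentwise order-sensitivity is due to Lambert et al. [5]. They, and Fissler and Ziegel [6], showed under regularity conditions that it forces a score to be additively separable. Those results concern exact elicitation. Theorem 1 is a quantitative counterpart for lists, since it gives the exact range of growth rates that a tolerance permits. The link between label dependence and nonadditive losses is also well known in multi-label classification [7], including for the F-measure [8].

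Li et al. [9] optimized bounded scoring rules and showed that adding separate scores can lose a factor linear in the dimension. Hartline et al. [10] extended this work to effort on many independent tasks. Their agents report forecasts on given tasks under a known prior, and their objective is the incentive for effort. Our worker reports only a set, and no prior is known.

Equations such as (2), and the distinction between rational and irrational ratios of logarithms, are familiar from renewal theory and divide-and-conquer recurrences [11]. The proof of Theorem 3 uses the Choquet–Deny theorem [12].

## 8. Conclusions and future work

In this paper, we determined the budget of the listing item task under correlated beliefs up to constant factors. The exponent is $\gamma$ for item-wise incentive compatibility and $\rho$ for coarse incentive compatibility with spam-proofness. In both cases, an optimal mechanism pays a bonus proportional to the positive part of $c^s-bn^s$, where $s$ is the exponent.

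One intermediate requirement remains open. One may ask only that, for every belief, each best list contain all items above $b$ and none below $a$. Theorems 2 and 4 place its budget per unit of margin between orders $h^\rho$ and $h^\gamma$, but we have not determined the exponent.

Our bounds also concern unordered lists only. If the worker ranks her items $i_1,i_2,\dots$, the bounded reward $\sum_j2^{-j}(Y_{i_j}-b)$ elicits the items above $b$, although later items carry very little weight. The best use of rankings, and experiments with human workers, are topics for future work.

## Appendix

### Proof of Theorem 1(i)

Take $u_n$ and $v_n$ from Lemma 1. Put $U(n)=\sum_{j<n}u_j$ and $V(n)=\sum_{j<n}v_j$, and interpolate linearly between integers. Both functions are increasing, and $U\asymp V$.

**Step 1: two orders of listing.** Build a list with $c$ correct and $w$ wrong items in two ways: correct items first, or wrong items first. Summing (4) along each order gives
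$$U(c)-bU(n)\le g(c,n,k)\le V(c)-aV(n), \tag{8}$$
$$(1-b)U(n)-U(w)\le g(c,n,k)\le(1-a)V(n)-V(w). \tag{9}$$
In particular, $D(n)\asymp U(n)>0$ for $n\ge1$.

Comparing the lower bound for each order with the upper bound for the other gives
$$U(c)+V(w)\le bU(c+w)+(1-a)V(c+w), \tag{10}$$
$$V(c)+U(w)\ge aV(c+w)+(1-b)U(c+w). \tag{11}$$
These inequalities extend to all real $c,w\ge0$ with $c+w\le h$. Indeed, the lines on which $c$, $w$ or $c+w$ is an integer cut this region into triangles with integer vertices, and both sides are affine on each triangle.

Eq. (11) with $c=w=t/2$ gives $U(t)\lesssim U(t/2)$. Hence, for any $\delta\in(0,1)$ depending only on $a$ and $b$,
$$U(r)\asymp V(r)\asymp U(t)\qquad(\delta t\le r\le t\le h). \tag{12}$$

**Step 2: a monotone quantity.** For $0<t\le h$, define
$$W(t)=b\int_{xt}^{t}\frac{U(r)}{r^{\gamma+1}}\,dr+(1-a)\int_{(1-x)t}^{t}\frac{V(r)}{r^{\gamma+1}}\,dr .$$
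Since $x^\gamma=b$ and $(1-x)^\gamma=1-a$,
$$t^{\gamma+1}W'(t)=bU(t)+(1-a)V(t)-U(xt)-V((1-x)t). \tag{13}$$
This is nonnegative by (10), so $W$ is nondecreasing. By (12), $W(t)\asymp U(t)/t^\gamma$. Therefore $D(n)/n^\gamma\gtrsim D(m)/m^\gamma$ for $m\le n$.

**Step 3: the upper bound.** Let $z=a^{1/\Gamma}$, so that $(1-z)^\Gamma=1-b$. Define
$$\widetilde W(t)=a\int_{zt}^{t}\frac{V(r)}{r^{\Gamma+1}}\,dr+(1-b)\int_{(1-z)t}^{t}\frac{U(r)}{r^{\Gamma+1}}\,dr .$$
By (11),
$$t^{\Gamma+1}\widetilde W'(t)=aV(t)+(1-b)U(t)-V(zt)-U((1-z)t)\le0 .$$
By (12), $\widetilde W(t)\asymp U(t)/t^\Gamma$. Therefore $D(n)/n^\Gamma\lesssim D(m)/m^\Gamma$ for $m\le n$. □

### Proof of Theorem 3

Note that $\ln x/\ln(1-x)=\ln b/\ln(1-a)$. We use the following form of the Choquet–Deny theorem [12].

*Let $\mu$ be a probability measure on $\mathbb R$. If $\varphi$ is bounded and continuous and $\varphi(r)=\int\varphi(r+t)\,d\mu(t)$ for all $r$, then every point of the support of $\mu$ is a period of $\varphi$.*

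**Part (i).** We keep the notation of the preceding proof. Constants in $O(\cdot)$ may now depend on the mechanism.

**Step 1: rescaling.** By minimality, $U(t)$ and $V(t)$ are $O(t^\gamma)$. So $W(t)$ increases to a limit $W_\infty\in(0,\infty)$.

We also need a bound on the slopes. Take $k=n+1$. By (4),
$$f(c+1,n+1,k)-f(c,n+1,k)\ge(1-b)u_n\qquad(0\le c\le n).$$
Summing over $c$ and using (8) gives
$$(n+1)(1-b)u_n\le(1-a)V(n+1)+bU(n+1).$$
Hence $u_n$ and $v_n$ are $O((n+1)^{\gamma-1})$.

The functions $U(\tau t)/\tau^\gamma$ and $V(\tau t)/\tau^\gamma$ of $t$ are therefore uniformly bounded and uniformly Lipschitz on compact subsets of $(0,\infty)$. Every sequence $\tau\to\infty$ has a subsequence along which they converge locally uniformly. The limits $U_*$ and $V_*$ are locally Lipschitz, are bounded by a multiple of $t^\gamma$, and satisfy (10).

**Step 2: identifying the limits.** The function $W$ formed from $U_*$ and $V_*$ equals $\lim W(\tau t)=W_\infty$, so it is constant. By (13), equality holds in (10) on a whole ray:
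$$U_*(xt)+V_*((1-x)t)=bU_*(t)+(1-a)V_*(t)\qquad(t>0). \tag{14}$$
Thus $c\mapsto U_*(c)+V_*(t-c)$ has a maximum on $(0,t)$ at $c=xt$. It follows that $U_*'(xt)=V_*'((1-x)t)$ for almost every $t$. Both functions tend to $0$ at $0$, so integration gives
$$\frac{U_*(xt)}{x}=\frac{V_*((1-x)t)}{1-x}=:H(t).$$

Eq. (14) now reads
$$H(t)=bx\,H(t/x)+(1-a)(1-x)\,H\big(t/(1-x)\big).$$
So the bounded continuous function $\varphi(r)=e^{-\gamma r}H(e^r)$ satisfies
$$\varphi(r)=x\,\varphi(r-\ln x)+(1-x)\,\varphi(r-\ln(1-x)).$$
By the Choquet–Deny theorem, $\ln x$ and $\ln(1-x)$ are periods of $\varphi$. Their ratio is irrational, so $\varphi$ is a constant $\kappa$.

Therefore $U_*=\kappa P$ and $V_*=\kappa Q$, where
$$P(t)=\frac xb\,t^\gamma,\qquad Q(t)=\frac{1-x}{1-a}\,t^\gamma .$$
Substituting into $W$ gives $W_\infty=\kappa\,[-x\ln x-(1-x)\ln(1-x)]$. Hence $\kappa$ is positive and does not depend on the subsequence. We conclude that
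$$U(t)=\kappa P(t)+o(t^\gamma),\qquad V(t)=\kappa Q(t)+o(t^\gamma).$$
These errors are $o(n^\gamma)$ uniformly for $0\le t\le Cn$, for any fixed $C$.

**Step 3: recovering the reward.** The two expressions in (3) are $P(c)-bP(n)$ and $(1-a)Q(n)-Q(w)$. Hence (8) and (9) give
$$g\ge\kappa F-o(n^\gamma)\quad\text{if }c\ge xn,\qquad\quad g\le\kappa F+o(n^\gamma)\quad\text{if }c\le xn. \tag{15}$$
It remains to prove the two opposite inequalities.

- **The case $c\ge xn$.** Add wrong items until the length is $n'=\lceil c/x\rceil$. Then $F(c,n')\le0$, so $g(c,n',k)\le o(n^\gamma)$ by (15). Using (4) and $bP(c/x)=P(c)$,
$$g(c,n,k)\le g(c,n',k)+b\,[U(n')-U(n)]\le\kappa F(c,n)+o(n^\gamma).$$
- **The case $c<xn$ and $(1-x)k\ge xw$.** Add correct items until their number is $c'=\lceil xw/(1-x)\rceil\le k$, and put $n'=c'+w$. Then $F(c',n')\ge0$, so $g(c',n',k)\ge-o(n^\gamma)$ by (15). Using (4) and $(1-a)Q(w/(1-x))=Q(w)$,
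$$g(c,n,k)\ge g(c',n',k)-(1-a)\,[V(n')-V(n)]\ge\kappa F(c,n)-o(n^\gamma).$$

In both cases $n\le n'=O(n)$, so the errors are uniform. This proves (i).

**Part (ii).** Since the ratio is rational, there is $\omega>0$ such that $\omega\ln x$ and $\omega\ln(1-x)$ are both integer multiples of $2\pi$. Put
$$H(t)=t^\gamma\,[\,1+\varepsilon\sin(\omega\ln t)\,],\qquad H(0)=0.$$
Because $0<\gamma<1$, we have $H'>0$ and $H''<0$ on $(0,\infty)$ for sufficiently small $\varepsilon>0$. Moreover,
$$H(t/x)=H(t)/b,\qquad H\big(t/(1-x)\big)=H(t)/(1-a).$$
So Lemma 2 applies with $z=x$, $a'=a$ and $b'=b$. The resulting mechanism has $D(n)=(1-b)(x/b)H(n)$. It is minimal, and $D(n)/n^\gamma$ oscillates without converging. □
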